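# Beyond $1/\epsilon$ with the Proximal Average

Claude

*Autonomous unpublished manuscript*

## Abstract

The proximal average method of Yu minimizes a smooth loss plus an average of Lipschitz regularizers in $O(1/\epsilon)$ steps, each consisting of one gradient and one averaged proximal map. We show that the same two operations can be used more economically. If the regularizers depend on $r$ directions on average, a deterministic algorithm replaces the leading term $T\propto1/\epsilon$ of Yu's bound by $O(\min\{T,\,r^{1/3}T^{2/3}\})$ for $r\ge1$. The bound is independent of the dimension and of the number of regularizers, and the algorithm knows neither $r$ nor the directions. A matching lower bound holds for all deterministic black-box methods. In particular, $O(\epsilon^{-2/3})$ steps suffice for the fused lasso on any graph, and for the group lasso with groups of bounded average size and arbitrary overlaps.

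## 1 Introduction

A single Lipschitz constant is a convenient summary of a function, but often a pessimistic one. This has long been understood in numerical linear algebra, where a few large eigenvalues cost the conjugate gradient method only a few extra iterations [2]. Standard guarantees for nonsmooth optimization make no such allowance. They charge for the worst curvature of an approximation as if it were present in every direction.

We study this issue for a smooth loss regularized by an average of simple nonsmooth functions, a model common in structured sparsity. Smoothing [3] solves such problems in $O(1/\epsilon)$ steps. Yu [1] sharpened that bound by averaging the individual proximal maps, which produces the proximal map of the *proximal average* [4]. Woodworth and Srebro [5] later proved that the order $1/\epsilon$ cannot be improved in general.

Their hard components, however, each depend on about $1/\epsilon$ directions, whereas a fused lasso term depends on one. An average of such simple terms cannot be sharply curved in many directions at once. We let a cutting-plane method pay for the few sharp directions and let acceleration pay for the rest. The main difficulty is to make the two costs *add*, although the objective is not quadratic and the sharp directions are unknown.

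Section 2 describes the problem and the algorithm, and Section 3 develops the tools. The upper and lower bounds appear in Section 4 and are compared with earlier work in Section 5. Proofs are in the appendices.

## 2 Problem Formulation

Consider

$$\min_{x\in\mathbb R^d}\ \ell(x)+\bar f(x),\qquad \bar f=\sum_{k=1}^K\alpha_kf_k, \tag{1}$$

where $\ell$ is convex with $L_0$-Lipschitz gradient and $\alpha$ is a probability vector. Norms are Euclidean. We write $\mathsf M^\mu_f(x)$ and $\mathsf P^\mu_f(x)$ for the minimum and the minimizer of $f(\cdot)+\frac1{2\mu}\|\cdot-x\|^2$. Our assumptions are those of [1].

**Assumption 1.** *For every $k$, the function $f_k$ is convex with Lipschitz constant $M_k$.*

**Assumption 2.** *The maps $\mathsf P^\mu_{f_k}$ are available for all $\mu>0$.*

A *step* is one evaluation of $\nabla\ell$ and one of $\sum_k\alpha_k\mathsf P^\mu_{f_k}$. Given a starting point $x_0$, a radius $R>0$ and an accuracy $\epsilon>0$, we seek $\tilde x$ with

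$$\ell(\tilde x)+\bar f(\tilde x)\le\ell(x)+\bar f(x)+2\epsilon\qquad\text{whenever }\|x-x_0\|\le R. \tag{2}$$

Put $\overline{M^2}=\sum_k\alpha_kM_k^2$, assumed positive, and

$$Q=R\sqrt{L_0/\epsilon},\qquad T=R\sqrt{\overline{M^2}}\big/\epsilon .$$

Theorem 1 of [1] states that the algorithm PA-APG achieves (2) in $\max\{\sqrt2\,Q,\ T\}$ steps. Our target is the term $T$.

The directions along which $f_k$ is translation invariant form a subspace. Let $\Pi_k$ be the orthogonal projector onto its orthogonal complement, so that $f_k=f_k\circ\Pi_k$. We call $\operatorname{tr}\Pi_k$ the *rank* of $f_k$ and define

$$S=\sum_k\alpha_k\Pi_k,\qquad r=\operatorname{tr}S .$$

Thus $r$ is the average rank. The eigenvalues $s_1\ge s_2\ge\cdots$ of $S$, padded with zeros, satisfy $s_j\le\min\{1,r/j\}$. These quantities exist for every instance of (1), and only the analysis uses them.

The algorithm sees the problem through the map

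$$G(x)=\nabla\ell(x)+\frac1\mu\Big(x-\sum_k\alpha_k\mathsf P^\mu_{f_k}(x)\Big),\qquad\mu=2\epsilon/\overline{M^2},$$

which costs one step. It needs no function values. For a list of pairs $(z_i,g_i)$ and a probability vector $\pi$, let

$$\Gamma(\pi)=\sum_i\pi_i\langle g_i,z_i-x_0\rangle+R\,\Big\|\sum_i\pi_ig_i\Big\| .$$

The *center* of a polyhedron, used below, is defined in Section 3.

---

**Algorithm 1: PA-CUT.**

1. Set $L=L_0+1/\mu$ and $y=x_0-G(x_0)/L$. Let $J\ge0$ be the least integer with $2^J\epsilon\ge LR^2/2$.
2. For $i=J,J-1,\dots,1$: call Halve$(y,2^{i-2}\epsilon,n)$ with $n=1,2,4,\dots$ until a call returns a point, and replace $y$ by that point.
3. Output $\tilde x=y$.

**Algorithm 2: Halve$(y,\Delta,n)$.**

1. Set $\sigma=R/\sqrt n$, $\lambda=n^2\Delta/(50R^2)$, $B=5\lambda I$, $\mathcal P=\mathbb R^d$ and $c=0$. Start an empty list.
2. Repeat $40n$ times. Compute
$$v=x_0+\sigma c,\qquad z=\frac{ny+v}{n+1},\qquad g=G(z),\qquad p=B^{-1}g,$$
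$$w=g-G(z-p),\qquad\gamma=\langle g,p\rangle,\qquad\delta=\langle g,v-z\rangle,$$
and execute the first case that applies.
   - **Metric update**, if $\langle w,p\rangle>\gamma/2$. Set $B\leftarrow B+ww^\top/\langle w,p\rangle$.
   - **Descent**, if $n\gamma\ge\Delta+2\delta$. Set $y\leftarrow z-p$. If this is descent number $4n$, return $y$.
   - **Cut**, otherwise. Append $(z,g)$ to the list and find $\pi$ minimizing $\Gamma$ to within $\Delta$. If $\Gamma(\pi)\le2\Delta$, return $\sum_i\pi_iz_i$. If not, set $\mathcal P\leftarrow\mathcal P\cap\{u:\langle g,u-c\rangle\le0\}$ and let $c$ be a center of $\mathcal P$.
3. Report failure.

---

The two applications treated in [1] illustrate the meaning of $S$ and $r$.

**Example 1** (Overlapping group lasso). *Let $f_k(x)$ be the Euclidean norm of the variables in the $k$-th group, so $M_k=1$. Then $S$ is diagonal, and $S_{jj}$ is the total weight of the groups containing $j$. Hence $r$ is the average group size, however the groups overlap.*

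**Example 2** (Graph-guided fused lasso). *Let $f_{ij}(x)=|x_i-x_j|$ for each edge of a graph, so $M_{ij}=\sqrt2$. Then $S$ is half the Laplacian with edge weights $\alpha_{ij}$, and $r=1$ for every graph. Generalized lasso terms $|\langle a_k,x\rangle|$ and hinge losses also have rank one.*

## 3 Technical Tools

Let $F=\ell+\sum_k\alpha_k\mathsf M^\mu_{f_k}$. The sum is the Moreau envelope of the proximal average. Our first observation is that its curvature is controlled by the matrix $S$ (proof in Appendix A).

**Proposition 1.** *Let $H=L_0I+S/\mu$. Under Assumption 1:*

  i). *$F$ is convex, $\nabla F=G$, and $0\le\ell+\bar f-F\le\epsilon$;*

  ii). *$F(x+u)\le F(x)+\langle G(x),u\rangle+\frac12u^\top Hu$ for all $x,u$;*

  iii). *if $\tilde H\succeq H$ is positive definite and $w=G(z)-G(z-p)$, then $w^\top\tilde H^{-1}w\le\langle w,p\rangle$.*

Next we need a cutting-plane method that does not pay for the ambient dimension. We obtain one by regularizing the method of inscribed ellipsoids [6, 7]. For $X\succ0$, say that $(c,X)$ *fits* in $\mathcal P=\{u:\langle a_i,u\rangle\le b_i\ \forall i\}$ if

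$$\langle a_i,c\rangle+\sqrt{a_i^\top Xa_i}\le b_i\qquad\text{for all }i.$$

Geometrically, $\mathcal P$ contains the ellipsoid $\{c+X^{1/2}u:\|u\|\le1\}$.

**Definition 1** (Center). *For a polyhedron $\mathcal P$ with nonempty interior, let*

$$\phi(c,X)=\|c\|^2+\operatorname{tr}X-d-\log\det X,\qquad\Phi(\mathcal P)=\inf\{\phi(c,X):(c,X)\text{ fits in }\mathcal P\}.$$

*A point $c$ is a center of $\mathcal P$ if some pair $(c,X)$ fits in $\mathcal P$ and has $\phi(c,X)\le\Phi(\mathcal P)+\frac1{30}$.*

Finding a center is a convex program in $(c,X^{1/2})$, to be solved to a fixed tolerance. Since $\phi\ge0=\phi(0,I)$, we have $\Phi(\mathbb R^d)=0$, and $0$ is a center of $\mathbb R^d$.

Only a limited number of cuts through centers can leave a point with a margin (proof in Appendix B).

**Proposition 2.** *Let $\mathcal P_0=\mathbb R^d$ and $\mathcal P_i=\mathcal P_{i-1}\cap\{u:\langle a_i,u-c_i\rangle\le0\}$, where $c_i$ is a center of $\mathcal P_{i-1}$. If $\langle a_i,c_i-\hat u\rangle\ge1$ for $i=1,\dots,t$, then*

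$$\frac t5\le\|\hat u\|^2+\log\det\Big(I+\sum_{i=1}^ta_ia_i^\top\Big).$$

The metric updates of Algorithm 2 are also counted by a determinant, and that determinant in turn bounds the one above. This is why the costs add. To state the result, let $\log_+=\max\{\log,0\}$, let $h_j$ be the eigenvalues of $H$, and put

$$\mathsf D(\lambda)=\sum_{j=1}^d\log_+(h_j/\lambda),\qquad F_R=\min_{\|u-x_0\|\le R}F(u).$$

The following is proved in Appendix C.

**Proposition 3.** *Suppose $F(y)-F_R\le4\Delta$. Then Halve$(y,\Delta,n)$ is well defined, and any point $y'$ it returns satisfies $F(y')-F_R\le2\Delta$. It does return a point if*

$$\mathsf D\Big(\frac{n^2\Delta}{50R^2}\Big)\le n. \tag{3}$$

## 4 Theoretical Justification

Summing over the calls made by Algorithm 1 gives the main result (proof in Appendix D).

**Theorem 1.** *Under Assumption 1, Algorithm 1 stops and its output satisfies (2). It takes at most*

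$$C\big(Q+\log(2+T)+\Psi\big)$$

*steps, where $C$ is a universal constant and $\Psi$ is any of the following:*

  i). $\Psi=r^{1/3}\,T^{2/3}$;

  ii). $\Psi=\sqrt{s_{j+1}}\;T+j\log^2(2+T)$, *for any integer $j\ge0$;*

  iii). $\Psi=(1+\nu)^2(\kappa T^2)^{1/(2+\nu)}$, *for any $\kappa,\nu>0$ such that $s_j\le\kappa j^{-\nu}$ for all $j$.*

All of these bounds hold for the same run. Taking $j=0$ in ii) recovers the order of Yu's bound on every instance. Combined with i), it shows that when the average rank is at most $r$, with $r\ge1$, the number of steps is

$$O\Big(1+Q+\min\big\{T,\ r^{1/3}T^{2/3}\big\}\Big). \tag{4}$$

In Example 2 this is $O(1+R\sqrt{L_0/\epsilon}+(R/\epsilon)^{2/3})$, uniformly over all graphs and weights.

One may wonder whether inspecting the components separately would save more. For deterministic black-box methods it does not. Let a *query* $(k,z,\mu)$ return $f_k(z)$, a subgradient of $f_k$ at $z$, and $\mathsf P^\mu_{f_k}(z)$. A step thus uses $K$ queries. The next result adapts the adversary of [5] (proof in Appendix E).

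**Theorem 2.** *Let $n\ge1$ be an integer, $s\in(0,1]$, $K\ge4/s$, $d\ge n(K+1)$ and $M,R>0$. For every deterministic method making fewer than $nK/2$ queries, there is an instance of (1) with $\ell=0$, $\alpha_k=1/K$ and $\overline{M^2}=M^2$ such that:*

  i). *every $f_k$ has rank at most $\lceil ns\rceil$, $s_1\le s$, and $s_{n+1}=0$;*

  ii). *a minimizer lies within distance $R$ of $x_0=0$;*

  iii). *the output of the method has error at least $\sqrt s\,MR/(6n)$.*

For an integer $r\ge1$, choose $s=\min\{1,r/n\}$. All ranks are then at most $r$, and the error exceeds $2\epsilon$ whenever

$$n<\min\{T/12,\ (rT^2/144)^{1/3}\}.$$

Order $Q$ gradients are necessary already when $\bar f=0$ [8]. Hence **(4) is the optimal deterministic bound that is uniform in $d$ and $K$**, up to universal constants.

More generally, fix a nonincreasing profile $\bar s_j\in(0,1]$ and consider the instances with $s_j\le\bar s_j$ for all $j$. Let $n^*$ be the largest $n$ with $n<\sqrt{\bar s_n}\,T/12$, or zero if there is none. Theorem 2 with $s=\bar s_{n^*}$ shows that $n^*/2$ steps are necessary. Theorem 1 ii) with $j=n^*$ shows that $O(Q+(n^*+1)\log^2(2+T))$ suffice. The algorithm is therefore optimal up to a squared logarithm for every such profile.

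## 5 Discussions

**Earlier rates.** Adaptive proximal averaging [9], accelerated primal-dual methods [10] and multi-timescale methods [11] all have bounds of order $1/\epsilon$. Gradient sliding [12] reduces the number of gradients to $O(Q)$, but keeps order $1/\epsilon$ for the nonsmooth part. Structured smoothing [13] gains an operator-norm factor, which corresponds to $j=0$ in Theorem 1 ii). That factor is only a constant as soon as one variable carries a constant share of the groups or edges. Classical cutting-plane methods [6, 8] need order $d\log(1/\epsilon)$ steps.

To our knowledge, (4) is the first $o(1/\epsilon)$ bound for components of bounded rank that is uniform in $d$ and $K$ and uses only the averaged proximal map. The lower bound of [5] corresponds to the regime $r\gtrsim T$.

**Related ideas.** Spectral decay has been exploited for quadratics and for functions with Lipschitz Hessians [2, 14], and curvature has been learned inside an accelerated method under the latter assumption [15]. Our $F$ need not be twice differentiable, and no upper bound on its curvature need be a good model of it.

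Closest in spirit is the work of Karmarkar, O'Carroll and Sidford [16]. They pass the $1/\epsilon$ barrier for matrix games, eventually reaching the exponent $2/3$, by arguing that each iteration either makes progress or improves a model. Their oracle is multiplication by a fixed matrix, whereas ours is nonlinear.

Acceleration has been combined with cuts in [17, 18]. The function $\Gamma$ is an accuracy certificate in the sense of [19]. Proposition 2 resembles the mistake bound of the second-order perceptron [20], and its proof borrows Khachiyan's device of multiplying two containment inequalities [7].

**Costs and limits.** The improvement is in the number of steps, the quantity bounded in [1], and it comes with overhead.

- Over $N$ steps we store $O(N)$ vectors, since $B$ is a multiple of the identity plus a matrix of rank at most $N$.
- Each cut solves two auxiliary convex programs. The center can be computed in the span of the stored gradients: projecting $c$ onto that span, and replacing $X$ by its compression to the span plus the identity on the complement, preserves fitting and does not increase $\phi$, by Fischer's determinant inequality. The extra work per step is thus $O(Nd)$ operations plus subproblems with $O(N^2)$ variables. None of it depends on $K$.
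- The constant $C$ is large. The radius $R$ is an input, whereas PA-APG needs it only to decide when to stop.

Theorem 2 concerns deterministic methods with black-box components. Random sampling of components [5, 21], or knowledge of their supports combined with computation that grows with $K$ [22], can reduce the number of individual queries. Neither is available to a method that observes only the average.

## 6 Conclusions

The number of averaged proximal maps needed to solve (1) is governed by the spectrum of the averaged projector $S$. An algorithm that adapts to this spectrum lowers the rate from $1/\epsilon$ to the optimal $\epsilon^{-2/3}$ for components of bounded average rank. We have not evaluated it numerically. It remains open whether the same rate can be reached with the constant memory and light iterations of PA-APG.

## A Proof of Proposition 1

The envelope $\mathsf M^\mu_{f_k}$ is convex, with $1/\mu$-Lipschitz gradient $(\mathrm{Id}-\mathsf P^\mu_{f_k})/\mu$, and $0\le f_k-\mathsf M^\mu_{f_k}\le\mu M_k^2/2$ [1, Propositions 1–3]. Averaging gives i).

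The envelope inherits the invariance of $f_k$ along $\ker\Pi_k$, so its gradient lies in the range of $\Pi_k$. Hence

$$\mathsf M^\mu_{f_k}(x+u)=\mathsf M^\mu_{f_k}(x+\Pi_ku)\le\mathsf M^\mu_{f_k}(x)+\langle\nabla\mathsf M^\mu_{f_k}(x),u\rangle+\tfrac1{2\mu}u^\top\Pi_ku .$$

Averaging and adding the quadratic upper bound for $\ell$ gives ii).

A differentiable convex function $\psi$ with $\psi(x+u)\le\psi(x)+\langle\nabla\psi(x),u\rangle+\frac12\|u\|^2$ for all $x,u$ satisfies

$$\|\nabla\psi(x)-\nabla\psi(y)\|^2\le\langle\nabla\psi(x)-\nabla\psi(y),x-y\rangle$$

by [23, Theorem 2.1.5]. By ii) this applies to $\psi=F\circ\tilde H^{-1/2}$, which proves iii). ∎

## B Proof of Proposition 2

The margin condition implies $a_i\ne0$. The matrix $\hat X=(I+\sum_ia_ia_i^\top)^{-1}$ satisfies $a_i^\top\hat Xa_i\le1$ and $\operatorname{tr}\hat X\le d$. Thus $(\hat u,\hat X)$ fits in $\mathcal P_t$, and

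$$\Phi(\mathcal P_t)\le\|\hat u\|^2+\log\det\Big(I+\sum_ia_ia_i^\top\Big).$$

Since $\Phi(\mathcal P_0)=0$, it suffices to show $\Phi(\mathcal P_i)\ge\Phi(\mathcal P_{i-1})+1/5$.

Let $(c,X)$ witness that $c=c_i$ is a center of $\mathcal P_{i-1}$, and let $(c',X')$ be any pair that fits in $\mathcal P_i$. By simultaneous diagonalization, write $X'=WW^\top$ and $X=W\Lambda^2W^\top$, with $W$ invertible and $\Lambda$ positive diagonal. Define

$$\bar c=\frac{c+c'}2,\qquad e=\frac{c-c'}2,\qquad Y_1=W\Big(\frac{I+\Lambda}2\Big)^2W^\top,\qquad Y_2=W\Lambda W^\top+ee^\top .$$

*Both $(\bar c,Y_1)$ and $(\bar c,Y_2)$ fit in $\mathcal P_{i-1}$.* Take a constraint $\langle a,u\rangle\le b$ of $\mathcal P_{i-1}$, and set $\tau=b-\langle a,\bar c\rangle$ and $\xi=W^\top a$. Both original pairs fit, so

$$\|\Lambda\xi\|\le\tau-\langle a,e\rangle,\qquad\|\xi\|\le\tau+\langle a,e\rangle .$$

Adding these gives $\tau\ge0$ and $a^\top Y_1a\le\tau^2$. Multiplying them gives $\xi^\top\Lambda\xi\le\tau^2-\langle a,e\rangle^2$, that is, $a^\top Y_2a\le\tau^2$.

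*One of the two pairs lowers the potential.* Let $\bar\phi=\frac12(\phi(c,X)+\phi(c',X'))$. We use three facts:

- $\|\bar c\|^2+\|e\|^2=\frac12(\|c\|^2+\|c'\|^2)$;
- both $\Lambda$ and $(\frac{I+\Lambda}2)^2$ are at most $\frac12(I+\Lambda^2)$;
- $\log\det(W\Lambda W^\top)=\frac12(\log\det X+\log\det X')$.

Together they yield

$$\phi(\bar c,Y_1)\le\bar\phi-\sum_j\log\frac{(1+\Lambda_{jj})^2}{4\Lambda_{jj}},\qquad
\phi(\bar c,Y_2)\le\bar\phi-\log\big(1+\|\Lambda^{-1/2}W^{-1}e\|^2\big).$$

Every term of the sum is nonnegative. If some $\Lambda_{jj}\ge2$, the sum is at least $\log\frac98$.

Otherwise $\Lambda\preceq2I$. The pair $(c',X')$ satisfies the new constraint, so $\|W^\top a_i\|\le2\langle a_i,e\rangle$. By Cauchy–Schwarz, $\|W^{-1}e\|\ge\frac12$. The logarithm in the second bound is then at least $\log\frac98$.

In either case $\Phi(\mathcal P_{i-1})\le\bar\phi-\log\frac98$. Since $\phi(c,X)\le\Phi(\mathcal P_{i-1})+\frac1{30}$,

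$$\phi(c',X')\ge\Phi(\mathcal P_{i-1})+2\log\tfrac98-\tfrac1{30}\ge\Phi(\mathcal P_{i-1})+\tfrac15 .$$

Taking the infimum over $(c',X')$ completes the proof. ∎

## C Proof of Proposition 3

*Returned points.* Since $v-z=n(z-y)$, convexity gives $F(z)\le F(y)+\delta/n$. In a descent we have $\langle w,p\rangle\le\gamma/2$ and $n\gamma\ge\Delta+2\delta$. Therefore

$$F(z-p)\le F(z)-\langle g-w,p\rangle\le F(y)+\frac\delta n-\frac\gamma2\le F(y)-\frac\Delta{2n}.$$

So $4n$ descents reduce the gap from at most $4\Delta$ to at most $2\Delta$. For a point returned by a cut, convexity gives

$$2\Delta\ge\Gamma(\pi)=\max_{\|u-x_0\|\le R}\sum_i\pi_i\langle g_i,z_i-u\rangle\ge F\Big(\sum_i\pi_iz_i\Big)-F_R .$$

*Margins.* Suppose the $t$-th cut does not return, and index by $i\le t$ the quantities at the $i$-th cut. Then $\min_\pi\Gamma(\pi)>\Delta$. By the minimax theorem, some $u$ with $\|u-x_0\|\le R$ satisfies $\langle g_i,z_i-u\rangle>\Delta$ for all $i\le t$.

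At a cut, $0\le n\gamma_i<\Delta+2\delta_i$, and hence $\Delta+\delta_i>0$. Put

$$\hat u=\frac{u-x_0}\sigma,\qquad a_i=\frac{\sigma g_i}{\Delta+\delta_i}.$$

The vector $a_i$ defines the same halfspace as $g_i$, and

$$\|\hat u\|^2\le n,\qquad\langle a_i,c_i-\hat u\rangle=\frac{\delta_i+\langle g_i,z_i-u\rangle}{\Delta+\delta_i}\ge1. \tag{5}$$

In particular, $\hat u$ is interior to the updated polyhedron. A center therefore exists, and the procedure is well defined.

From now on assume (3), that is, $\mathsf D(\lambda)\le n$. Write $\hat B=B/(5\lambda)\succeq I$. We will use the concavity inequality

$$\log\det(A+Z)\le\log\det A+\operatorname{tr}(A^{-1}Z),\qquad A\succ0,\ Z\succeq0. \tag{6}$$

*Number of metric updates.* At a metric update $p\ne0$, so $\gamma=p^\top Bp>0$. By Cauchy–Schwarz, $\langle w,p\rangle^2\le\gamma\,w^\top B^{-1}w$. The update thus multiplies $\det B$ by

$$1+\frac{w^\top B^{-1}w}{\langle w,p\rangle}\ge1+\frac{\langle w,p\rangle}\gamma>\frac32 .$$

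Let $\tilde H$ be obtained from $H$ by raising every eigenvalue below $\lambda$ to $\lambda$. Then $\tilde H\succeq H$, $\tilde H\succeq\lambda I$ and $\log\det(\tilde H/\lambda)=\mathsf D(\lambda)$.

After $m$ updates, $B=5\lambda I+Z$, where $\operatorname{tr}(\tilde H^{-1}Z)\le m$ by Proposition 1 iii). Since $\hat B\preceq\tilde H/\lambda+Z/(5\lambda)$, inequality (6) gives

$$m\log\tfrac32\le\log\det\hat B\le n+m/5 .$$

As $\log\frac32>\frac25$, throughout the call we have

$$m\le5n,\qquad\log\det\hat B\le2n. \tag{7}$$

*Number of cuts.* Let $B_i$ be the metric at the $i$-th cut. Using $\Delta(\Delta+2\delta_i)\le(\Delta+\delta_i)^2$,

$$a_i^\top B_i^{-1}a_i=\frac{\sigma^2\gamma_i}{(\Delta+\delta_i)^2}\le\frac{\sigma^2}n\cdot\frac{\Delta+2\delta_i}{(\Delta+\delta_i)^2}\le\frac{R^2}{n^2\Delta}=\frac1{50\lambda}.$$

The metric only increases, so at the $t$-th cut $a_i^\top\hat B^{-1}a_i\le1/10$ for all $i\le t$. By $I\preceq\hat B$, (6) and (7),

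$$\log\det\Big(I+\sum_{i\le t}a_ia_i^\top\Big)\le2n+t/10 .$$

If this cut does not return, Proposition 2 and (5) give $t/5\le3n+t/10$, so $t\le30n$.

At most $5n+30n+(4n-1)<40n$ iterations can therefore pass without a return. ∎

## D Proof of Theorem 1

*Correctness.* Since $H\preceq LI$, the initial point $y$ satisfies, for every $u$,

$$F(y)\le F(x_0)+\langle G(x_0),u-x_0\rangle+\tfrac L2\|u-x_0\|^2\le F(u)+\tfrac L2\|u-x_0\|^2 .$$

Thus $F(y)-F_R\le2^J\epsilon$.

Let $\Delta_i=2^{i-2}\epsilon$, and let $n_i$ be the least positive integer satisfying (3) with $\Delta=\Delta_i$. It exists, and all larger integers also satisfy (3), because $\mathsf D$ is nonincreasing and eventually zero. By Proposition 3, stage $i$ ends and reduces the bound on the gap from $2^i\epsilon$ to $2^{i-1}\epsilon$. Hence $F(\tilde x)\le F_R+\epsilon$, and Proposition 1 i) gives (2).

*Step count.* A call with parameter $n$ takes at most $80n$ steps, and the values of $n$ tried at stage $i$ sum to less than $4n_i$. The total is therefore at most $1+320\sum_{i=1}^Jn_i$. Since $LR^2/\epsilon=Q^2+T^2/2$, we also have $J=O(Q+\log(2+T))$.

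Write $Q_i=2^{-i/2}Q$ and $T_i=2^{-i/2}T$. For $\theta>0$ put $\lambda_\theta=L_0+\theta/\mu$. The eigenvalues of $H$ are $L_0+s_l/\mu$, so

$$\mathsf D(\lambda_\theta)\le\sum_l\log_+\frac{s_l}\theta,\qquad\frac{50R^2\lambda_\theta}{\Delta_i}=200\,Q_i^2+100\,\theta T_i^2 .$$

Condition (3) holds once $n$ is at least the first quantity and $n^2$ is at least the second. Consequently, for every $\theta>0$,

$$n_i\le1+15Q_i+10\sqrt\theta\,T_i+\sum_l\log_+\frac{s_l}\theta. \tag{8}$$

The first two terms sum over $i$ to $O(J+Q)$. For the others we choose $\theta$ separately at each stage.

For ii), take $\theta=\max\{s_{j+1},T_i^{-2}\}$. As $s_l\le1$, the last two terms of (8) total at most

$$10\sqrt{s_{j+1}}\,T_i+10+2j\log_+T_i .$$

Now use $\sum_iT_i=O(T)$ and $\sum_i\log_+T_i=O(\log^2(2+T))$.

For iii), let $m_i=(\kappa T_i^2)^{1/(2+\nu)}$ and $\theta=\kappa m_i^{-\nu}$. Then $\sqrt\theta\,T_i=m_i$, and

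$$\sum_l\log_+\frac{s_l}\theta\le\nu\sum_{1\le l\le m_i}\log\frac{m_i}l\le\nu\int_0^{m_i}\log\frac{m_i}x\,dx=\nu m_i .$$

The claim follows from $\sum_{i\ge1}m_i\le\frac{2+\nu}{\log2}(\kappa T^2)^{1/(2+\nu)}$.

Finally, i) is iii) with $\nu=1$ and $\kappa=r$. If $r=0$, use ii) with $j=0$. ∎

## E Proof of Theorem 2

Set

$$q=\lfloor sK/4\rfloor\ge sK/8,\qquad\rho=\lceil ns\rceil,\qquad\beta=\frac M2\sqrt{\frac K{nq}} .$$

We will choose orthonormal vectors $u_1,\dots,u_n$ and sets $E_k\subseteq\{1,\dots,n\}$. They define the *links* $\psi_t$ and the components

$$\psi_1(x)=\Big|\langle u_1,x\rangle-\frac R{\sqrt n}\Big|,\qquad\psi_t(x)=|\langle u_t-u_{t-1},x\rangle|\ \ (t\ge2),\qquad f_k=\beta\sum_{t\in E_k}\psi_t .$$

Each link will belong to exactly $q$ components, and each component will hold at most $\rho$ links.

*The adversary.* Call a component *open* if it currently holds fewer than $\rho$ links. At most $nq/\rho\le K/4$ components are ever not open.

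The queries are divided into phases. During phase $t$, answer according to

$$f_k^t=\beta\sum_{i\in E_k,\ i<t}\psi_i .$$

End the phase as soon as only $q$ open components remain unqueried in it, and give link $t$ to those components. Then choose $u_t$ orthogonal to $u_1,\dots,u_{t-1}$ and to all points queried so far.

A complete phase contains at least $3K/4-q\ge K/2$ queries, so the method stops before completing phase $n$. At that time, give the current link to $q$ open components unqueried in the current phase, and give each later link to any $q$ open components. Choose the remaining vectors orthonormal, and orthogonal to the earlier ones, to all query points and to the output $\tilde x$. The dimension is large enough for these choices.

*Consistency.* Consider a query $(k,z,\mu)$ in phase $t$. By construction $t\notin E_k$. So $f_k-f_k^t$ is nonnegative and vanishes at every point orthogonal to $u_t,\dots,u_n$.

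The point $z$ is such a point. So is $\mathsf P^\mu_{f_k^t}(z)$, which lies in $z+\operatorname{span}\{u_1,\dots,u_{t-1}\}$. Thus $f_k\ge f_k^t$, with equality at both points. The reported value, subgradient and proximal point are therefore valid for $f_k$.

*Parameters.* Put $u_0=0$. Since $\sum_t\langle u_t-u_{t-1},x\rangle^2\le4\|x\|^2$, Cauchy–Schwarz shows that $f_k$ has Lipschitz constant $M_k=2\beta\sqrt{|E_k|}$. Hence $\overline{M^2}=4\beta^2nq/K=M^2$.

The rank of $f_k$ is at most $|E_k|\le\rho$, and $\Pi_k\preceq\sum_{t\in E_k}(u_{t-1}u_{t-1}^\top+u_tu_t^\top)$. It follows that $S\preceq\frac{2q}K\sum_tu_tu_t^\top$, which proves i).

*Error.* The function $\bar f=\frac{\beta q}K\sum_t\psi_t$ is nonnegative and vanishes at $\frac R{\sqrt n}\sum_tu_t$, a point of norm $R$. This proves ii).

Since $\langle u_n,\tilde x\rangle=0$, the triangle inequality gives $\sum_t\psi_t(\tilde x)\ge R/\sqrt n$. Therefore

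$$\bar f(\tilde x)\ge\frac{\beta qR}{K\sqrt n}=\frac{MR}{2n}\sqrt{\frac qK}\ge\frac{\sqrt s\,MR}{6n},$$

which is iii). ∎
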